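\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\LC}{\mathrm{L}_{f,\Lambda}}
\newcommand{\gE}{g_{\mathrm{E}}}
\newcommand{\gL}{g_{\mathrm{L}}}
\newcommand{\R}{\mathbb{R}}

\title{Smooth Sensitivity for Geo-Privacy via Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user with a private point $x$ in a metric space wants to report $f(x)$ with little noise. Liang and Yi showed that noise proportional to a smooth upper bound on the pointwise Lipschitz constant of $f$ achieves Geo-Privacy (GP). The standard proof for heavy-tailed noise changes the location and the scale one at a time, using a derivative estimate for the location and a case analysis for the scale. We give a simpler proof, in which one application of the convexity of $|z|^p$ compares the two output densities directly. It yields the generalized Cauchy, vector-valued and Student's $t$ guarantees with the same constants. We also give a short proof of the approximate GP guarantee for Laplace noise. As an application, the same inequality determines the optimal privacy parameter of the scalar heavy-tailed mechanisms.
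\end{abstract}

\section{Introduction}
Differential Privacy (DP) \cite{DMNS06} is usually achieved by adding enough noise to cover the worst possible input. The smooth sensitivity framework \cite{NRS07} lets the noise shrink on easy inputs, as long as its scale varies slowly. The privacy analysis must then compare two distributions that differ in both location and scale.

\paragraph{Geo-Privacy}
For inputs in a metric space, Geo-Privacy (GP) \cite{ABCP13,CABP13,LY23} allows a privacy loss of $\varepsilon\cdot\dist(x,x')$ between $x$ and $x'$. Liang and Yi \cite{LY24} extended smooth sensitivity to this setting. Their main result is the privacy guarantee below, which collects Lemmas 3.3, 3.5, 3.6 and Corollary 3.2 of their paper. The terms are defined in Sections~\ref{sec:prelim} and~\ref{sec:def}.

\begin{theorem}\label{thm:main}
Let $(U,\dist)$ be a metric space, $f:U\to\R^m$, $\gamma,\eta>0$ and $\Lambda\in(0,\infty]$. Let $B$ be a $g$-smooth upper bound on $\LC$, and let $M(x):=f(x)+\frac{B(x)}{\eta}\cdot Z$.
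\begin{enumerate}
\item If $g=\gE$ and $Z$ has i.i.d.\ $\mathrm{GenCauchy}(0,1,p,\theta)$ coordinates with $p>1$ and $p\theta>1$, then $M$ is $(\varepsilon,0,\Lambda)$-GP for
\[
\varepsilon=m\max(1,p\theta-1)\gamma+(p-1)^{\frac{p-1}{p}}\theta\eta.
\]
\item If $g=\gE$, $m=1$ and $Z\sim\mathcal{T}_\nu(0,1)$ with $\nu>0$, then $M$ is $(\varepsilon,0,\Lambda)$-GP for
$\varepsilon=\max(1,\nu)\gamma+\frac{\nu+1}{2\sqrt{\nu}}\eta$.
\item If $g=\gL$, $m=1$ and $Z\sim\mathrm{Lap}(0,1)$, then for every $\delta\in(0,1)$, $M$ is $(\varepsilon,\delta,\Lambda)$-GP for $\varepsilon=\eta+\gamma\ln(1/\delta)$.
\end{enumerate}
\end{theorem}

The statements in \cite{LY24} also assume $\theta\ge1$ and $\nu>1$, which we do not need. For $\delta\ge1$, the GP inequality holds for every mechanism.

\paragraph{Shifting and rescaling}
The proof of part 1 in \cite{LY24} follows the plan of \cite{NRS07}. It inserts a third distribution, with the location of one output and the scale of the other. The shift is handled by maximizing the derivative of $\ln(1+z^p)$ and applying the mean value theorem. The rescaling is handled in two cases, according to which scale is larger. The two losses are then added, although they are largest at different outputs.

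\subsection{A Proof via Convexity}
Raised to the power $-1/\theta$, a generalized Cauchy density has the form
\[
y\mapsto A+\frac{|y-a|^p}{W^{p-1}}.
\]
The fraction is subadditive in the pair $(y-a,W)$, so one inequality changes the location and the scale together. This has three consequences.
\begin{enumerate}
\item The pure GP guarantees rest on a single lemma with a three-step proof (Lemma~\ref{lm:key}). It uses no intermediate distribution, no derivative or maximization, and no case analysis.
\item The constant $(p-1)^{(p-1)/p}$ and the factor $\max(1,p\theta-1)$ are both read off from the hypothesis of that lemma.
\item The lemma is strong enough to give the optimal $\varepsilon$ (Section~\ref{sec:opt}). With the parameters of the experiments in \cite{LY24}, this lowers the noise variance by $40\%$.
\end{enumerate}
For Laplace noise we shorten the argument of \cite{LY24} and complete it for $\delta>1/e$. The proof of Theorem~\ref{thm:main} is finished in Section~\ref{sec:main}. We do not revisit the formulas in \cite{LY24} for the smooth sensitivity of particular functions.

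\subsection{Related Work}
The separate treatment of shifting and rescaling is due to Nissim, Raskhodnikova and Smith \cite{NRS07}. Bun and Steinke \cite{BS19} brought Student's $t$ noise into the framework, and Laud, Pankova and Pettai \cite{LPP18} adapted the two-step analysis to inputs in a Banach space. The most compact version of that analysis known to us is by Yamamoto and Shibuya \cite[Theorems 1 and 6]{YS24}. It covers $\theta=1$ under DP, and uses the intermediate distribution, the derivative bound and the two cases described above.

The idea of accounting for shift and scale jointly is not new. Hlad\'{\i}k and T\v{e}tek \cite{HT25} do so for their PolyPlace distribution, by integrating the derivative of the log-density along a path of parameters. The lower bound in our Section~\ref{sec:opt} uses this infinitesimal privacy loss. Yamamoto and Shibuya \cite{YS26} construct new densities from a functional equation that combines a shift with a rescaling. For the ordinary Cauchy family, divergences under a simultaneous change of location and scale are studied in \cite{NO21}.

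Our two tools are classical: Radon's inequality \cite{Rad13}, and the inequality between the geometric and logarithmic means \cite{Car72}. To our knowledge, their use for smooth sensitivity and the characterization in Theorem~\ref{thm:opt} are new.

\section{Preliminaries}\label{sec:prelim}
\subsection{Noise Distributions}
For $a\in\R$, $b>0$, $p>1$ and $p\theta>1$, we write $\mathrm{GenCauchy}(a,b,p,\theta)$ for the distribution with density
\[
h_{a,b}(y):=\frac{c_{p,\theta}}{b\,(1+|y-a|^p/b^p)^{\theta}},
\]
where $c_{p,\theta}$ is a normalizing constant. We write $\mathrm{Lap}(a,b)$ for the distribution with density $\frac1{2b}e^{-|y-a|/b}$. In both families, if $Z$ has location $0$ and scale $1$, then $a+bZ$ has location $a$ and scale $b$. Student's $t$-distribution is the special case
\begin{equation}\label{eq:student}
\mathcal{T}_\nu(0,1)=\mathrm{GenCauchy}\left(0,\sqrt{\nu},2,\tfrac{\nu+1}{2}\right).
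\end{equation}
Throughout, $K:=(p-1)^{(p-1)/p}$, so that $K^p=(p-1)^{p-1}$.

\subsection{Geo-Privacy}
\begin{definition}[Geo-Privacy \cite{LY23}]
A mechanism $M$ on $(U,\dist)$ is $(\varepsilon,\delta,\Lambda)$-GP if
\[
\Pr[M(x)\in S]\le e^{\varepsilon\dist(x,x')}\Pr[M(x')\in S]+\delta
\]
whenever $S$ is measurable and $\dist(x,x')\le\Lambda$.
\end{definition}

\subsection{Two Elementary Inequalities}
For $p>1$, $u_1,u_2\in\R$ and $w_1,w_2>0$, Radon's inequality states that
\begin{equation}\label{eq:radon}
\frac{|u_1+u_2|^p}{(w_1+w_2)^{p-1}}\le\frac{|u_1|^p}{w_1^{p-1}}+\frac{|u_2|^p}{w_2^{p-1}}.
\end{equation}
This is the convexity of $|z|^p$ at the points $u_i/w_i$ with weights $w_i/(w_1+w_2)$. Also, for $u\ge v>0$,
\begin{equation}\label{eq:mean}
u-v\ge\sqrt{uv}\,\ln(u/v).
\end{equation}
This is $\sinh s\ge s$ at $s=\frac12\ln(u/v)$.

\section{Smooth Sensitivity for Geo-Privacy}\label{sec:main}
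\subsection{Smooth Upper Bounds}\label{sec:def}
We use the definitions of \cite{LY24}. The \emph{pointwise Lipschitz constant} $\LC(x)$ is the least $C\ge0$ such that $\|f(x)-f(x')\|_1\le C\dist(x,x')$ for all $x'$ within distance $\Lambda$ of $x$. A \emph{smooth growth function} is $g(x,x')=g_0(\dist(x,x'))$, where $g_0$ is increasing, $g_0(0)=1$ and $g_0(r+s)\le g_0(r)g_0(s)$. The two used in Theorem~\ref{thm:main} are
\[
\gE(x,x'):=e^{\gamma\dist(x,x')},\qquad \gL(x,x'):=1+\gamma\dist(x,x').
\]

\begin{definition}[Smooth upper bound]\label{def:smooth}
We call $B:U\to\R_{\ge0}$ a $g$-smooth upper bound on $\LC$ if $\LC(x)\le B(x)\le g(x,x')B(x')$ for all $x,x'\in U$.
\end{definition}

\paragraph{Remark.} If $\LC$ is bounded, the least such $B$ is the \emph{smooth sensitivity} $B^*(x):=\sup_z\LC(z)/g(x,z)$. We recall the argument of \cite{NRS07,LY24}, though it is not needed below. Taking $z=x$ gives $B^*\ge\LC$. The inequality $g(x',z)\le g(x,x')g(x,z)$ gives $B^*(x)\le g(x,x')B^*(x')$. Finally, any smooth upper bound has $\LC(z)\le B(z)\le g(x,z)B(x)$, so $B^*\le B$.

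\subsection{Privacy of the Mechanisms}
Fix $x,x'$ with $0<d:=\dist(x,x')\le\Lambda$. Put $a:=f(x)$, $a':=f(x')$, $b:=B(x)/\eta$ and $b':=B(x')/\eta$. Definition~\ref{def:smooth}, applied at both points, gives
\begin{equation}\label{eq:pair}
\|a-a'\|_1\le\eta d\min(b,b'),\qquad b\le g_0(d)\,b',\qquad b'\le g_0(d)\,b.
\end{equation}
If one of $b,b'$ is zero, then both are, and $M(x)=a=a'=M(x')$. So we assume $b,b'>0$.

\subsubsection{Pure GP}
\begin{lemma}[Comparing two densities]\label{lm:key}
Let $a,a',\ell\in\R$ and $b,b'>0$, and put
\[
t:=\ln\frac{b}{b'},\qquad
\rho:=\frac{|a-a'|}{\sqrt{bb'}},\qquad
\alpha:=\frac{\ell+t}{\theta},\qquad
\beta:=\frac{\ell-(p\theta-1)t}{(p-1)\theta}.
\]
If $\alpha,\beta>0$ and $\alpha\beta^{p-1}\ge\rho^p$, then $h_{a,b}(y)\le e^{\ell}h_{a',b'}(y)$ for all $y\in\R$.
\end{lemma}
\begin{proof}
Let $A:=(e^\ell b)^{1/\theta}$ and $A':=(b')^{1/\theta}$. Define $W,W'>0$ by $AW^{p-1}=b^p$ and $A'(W')^{p-1}=(b')^p$. After cross-multiplying and taking $\theta$-th roots, the claim reads
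\[
A'+\frac{|y-a'|^p}{(W')^{p-1}}\le A+\frac{|y-a|^p}{W^{p-1}}.
\]
Since $\ln(A/A')=\alpha>0$ and $\ln(W'/W)=\frac{\alpha-pt}{p-1}=\beta>0$, inequality~\eqref{eq:mean} gives
\[
(A-A')(W'-W)^{p-1}\ge\sqrt{AA'}\,\alpha\left(\sqrt{WW'}\,\beta\right)^{p-1}=(bb')^{p/2}\alpha\beta^{p-1}\ge|a-a'|^p.
\]
Hence, by~\eqref{eq:radon},
\[
\frac{|y-a'|^p}{(W')^{p-1}}
\le\frac{|y-a|^p}{W^{p-1}}+\frac{|a-a'|^p}{(W'-W)^{p-1}}
\le\frac{|y-a|^p}{W^{p-1}}+A-A'.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:additive}
With $t$ and $\rho$ as above, $\ln\bigl(h_{a,b}(y)/h_{a',b'}(y)\bigr)\le\max(1,p\theta-1)|t|+K\theta\rho$ for all $y$.
\end{corollary}
\begin{proof}
Every $\ell$ larger than the right-hand side has $\alpha>K\rho$ and $\beta>K\rho/(p-1)$. Since $K^p=(p-1)^{p-1}$, Lemma~\ref{lm:key} applies to every such $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
By~\eqref{eq:pair}, $|t|\le\gamma d$ and $\|a-a'\|_1\le\eta d\sqrt{bb'}$. Summing Corollary~\ref{cor:additive} over the $m$ coordinates, the log-ratio of the densities of $M(x)$ and $M(x')$ is everywhere at most
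\[
m\max(1,p\theta-1)\gamma d+K\theta\eta d=\varepsilon d.
\]
Integrating the resulting density bound over $S$ proves part 1. By~\eqref{eq:student}, part 2 is the case $m=1$, $p=2$, $\theta=\frac{\nu+1}{2}$, with $\eta/\sqrt{\nu}$ in place of $\eta$.
\end{proof}

\subsubsection{Approximate GP}
For Laplace noise, the triangle inequality takes the place of~\eqref{eq:radon}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $\mu,\mu'$ be the densities of $M(x),M(x')$. Put $r:=b/b'$, $s:=\gamma d$, $\lambda:=\ln(1/\delta)$ and $z:=|y-a|/b$. By~\eqref{eq:pair}, $\frac1{1+s}\le r\le1+s$ and $|y-a'|/b'\le rz+\eta d$. As $\varepsilon d=\eta d+s\lambda$,
\[
\frac{e^{\varepsilon d}\mu'(y)}{\mu(y)}\ge r\,e^{s\lambda-(r-1)z}.
\]
If $r\ge1$, the right-hand side is at least $1$ unless $z>\lambda$, which has probability $\delta$ under $\mu$. If $r<1$, it is everywhere at least $\frac{1+s\lambda}{1+s}\ge1-\delta$, because $\lambda\ge1-\delta$. In either case, $\int_S(\mu-e^{\varepsilon d}\mu')\le\delta$ for every measurable $S$.
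\end{proof}

\paragraph{Remark.} For $b\le b'$, the proof in \cite{LY24} bounds the privacy loss by $(\gamma+\eta)d$, which is at most $\varepsilon d$ only when $\delta\le1/e$. The argument above shows that their statement holds for all $\delta$.

\section{Application: The Optimal Privacy Parameter}\label{sec:opt}
Corollary~\ref{cor:additive} bounds $\alpha$ and $\beta$ separately. Keeping their product gives an exact answer.

\begin{theorem}\label{thm:opt}
Fix $p,\theta,\gamma,\eta,\Lambda$ as in part 1 of Theorem~\ref{thm:main}, let $m=1$, and put $q:=p\theta-1$. The mechanism is $(\varepsilon,0,\Lambda)$-GP for all choices of $(U,\dist)$, $f$ and $B$ if and only if $\varepsilon>\max(1,q)\gamma$ and
\begin{equation}\label{eq:opt}
(\varepsilon+\tau)(\varepsilon-q\tau)^{p-1}\ge(K\theta\eta)^p
\end{equation}
for both $\tau=\gamma$ and $\tau=-\gamma$.
\end{theorem}
\begin{proof}
Suppose the conditions hold. The left-hand side of~\eqref{eq:opt} is log-concave in $\tau\in[-\gamma,\gamma]$, so~\eqref{eq:opt} holds on the whole interval. Take $\tau=t/d$ and $\ell=\varepsilon d$. Then $\alpha,\beta>0$, and~\eqref{eq:opt} says that $\alpha\beta^{p-1}\ge(\eta d)^p$. Since $\rho\le\eta d$ by~\eqref{eq:pair}, Lemma~\ref{lm:key} applies.

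For the converse, fix $\tau\in\{\gamma,-\gamma\}$ and let $U$ consist of two points at distance $d\le\Lambda$. The values
\[
b'=1,\qquad b=e^{\tau d},\qquad a'=0,\qquad a=\eta d\min(b,b')
\]
define a function $f$ and a $\gE$-smooth upper bound $B$. The densities are continuous, so privacy forces $\ln h_{a,b}(y)-\ln h_{0,1}(y)\le\varepsilon d$ for all $y$. For fixed $y>0$, dividing by $d$ and letting $d\to0$ gives
\[
-\tau+p\theta\,\frac{\eta y^{p-1}+\tau y^p}{1+y^p}\le\varepsilon,
\qquad\text{that is,}\qquad
p\theta\eta\,y^{p-1}\le(\varepsilon+\tau)+(\varepsilon-q\tau)y^p.
\]
Small $y$ forces $\varepsilon+\tau>0$, and large $y$ forces $\varepsilon-q\tau>0$. As this holds for both signs of $\tau$, we get $\varepsilon>\max(1,q)\gamma$. Substituting $y=(p-1)\theta\eta/(\varepsilon-q\tau)$ gives $\theta\eta\,y^{p-1}\le\varepsilon+\tau$, which is~\eqref{eq:opt}.
\end{proof}

\paragraph{Remark.} For Student's $t$ noise with $\nu\ge1$, the binding case is $\tau=\gamma$, and the condition becomes
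\[
(\varepsilon+\gamma)(\varepsilon-\nu\gamma)\ge\frac{(\nu+1)^2}{4\nu}\,\eta^2.
\]
Theorem~\ref{thm:main} corresponds to the smaller left-hand side $(\varepsilon-\nu\gamma)^2$. The experiments in \cite{LY24} use $\nu=3$ and $\gamma=\varepsilon/9$, and hence $\eta^2=\varepsilon^2/3$. The condition above permits $\eta^2=5\varepsilon^2/9$ with the same $B$, which multiplies the noise variance by $3/5$. Optimality here is over all metric spaces and functions; a particular instance may admit a smaller $\varepsilon$.

\section{Conclusions}
The pure GP guarantees for smooth sensitivity follow from the convexity of $|z|^p$ and the inequality $\sinh s\ge s$. Comparing the two densities directly removes the separate analyses of shifting and rescaling, and for scalar outputs it gives the best possible privacy parameter. We have not determined the optimal parameters for vector outputs or for Laplace noise.

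\end{document}
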